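# Minimax Estimation of the Measurement Error Variance in a Functional Varying-Coefficient Single-Index Model on a Shared Random Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

The functional varying-coefficient single-index model of Li, Huang and Zhu (2017) describes $n$ subjects measured at the same $M$ locations, and its refined estimators require the variance of the measurement error. We determine how accurately this variance can be estimated at an interior point. The locations are drawn from a known density on $[0,1]^d$ that is bounded above and below. The individual functions have Hölder smoothness $\nu>1$ in fourth mean, the errors are independent with bounded fourth moments, and their variance is Hölder smooth or constant. We find the minimax rate in probability for all $n$ and all large $M$, up to constants if $d\notin\{1,4\}$ and up to a power of $\log M$ otherwise. For a constant variance and $d\le3$, the rate is

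$$(nM)^{-1/2}+(nM^2)^{-2\nu/(4\nu+d)}+n^{-(4-d)/8}M^{-(\nu+1)/2}+M^{-2(\nu+1)/d}.$$

The last two terms are the price of sharing the grid: they disappear when each subject has an independent grid. The third describes a phase in which additional subjects still help, but accuracy is limited by local features of the covariance that the grid cannot resolve. The lower bound uses a prior on covariance functions that is chosen without seeing the grid.

**Keywords:** Common design; Functional data analysis; Minimax lower bound; Nugget effect; Variance function.

## 1 Introduction

This paper asks how well measurement error can be separated from subject-level variation when all subjects are observed on one random grid. For one response, the functional varying-coefficient single-index model (FVCSIM) of Li, Huang and Zhu (2017) is

$$y_i(s_m)=X_i^T\boldsymbol\alpha(s_m)+g(Z_i^T\boldsymbol\beta)+\eta_i(s_m)+\varepsilon_{im},\qquad i\le n,\quad m\le M. \tag{1}$$

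Here $\eta_i$ is a smooth random function, and $\varepsilon_{im}$ is a measurement error with variance $V(s_m)$. The grid $\mathcal S=\{s_1,\dots,s_M\}\subset[0,1]^d$ is random and common to all subjects. Those authors estimate $V$ by smoothing the squared residuals of presmoothed curves, in their equation (17), and use the result in their refined estimators. None of their theorems concerns its accuracy. We find the limit to which this step can be improved.

When $n=1$, the problem is variance estimation in nonparametric regression. Wang et al. (2008) and Cai et al. (2009) obtained the minimax rates on a regular grid. A random grid can do better because it contains unusually close pairs. For a constant variance and a sufficiently regular design density, the nonparametric rate is $M^{-4\nu/(4\nu+d)}$ (Robins et al., 2008, 2009). Shen et al. (2020) treated variance functions under random design in one dimension. Aronow and Lopatto (2026) recently obtained nearly minimax rates for a differentiable mean and a rough design density.

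When $n$ is large, the problem belongs to functional data analysis. Estimators of the error variance under subject-specific designs were studied by Yao et al. (2005), Li and Hsing (2010), and Lin and Wang (2022). Cai and Yuan (2011) showed that common and independent designs have different minimax rates for the mean function. We know of no minimax theory for the error variance that allows both replication and a shared random grid.

Our results differ from this literature in three respects.

(i) Replication on a shared grid reduces the measurement noise but creates no new close pairs. For a known design density, $\nu>1$ and $d\le3$, this produces a phase that neither a single curve nor independent grids exhibit. For twice differentiable curves and a constant variance, its rate is $n^{-3/8}(M^3\log M)^{-1/2}$.

(ii) The estimator needs two cancellations. Local interpolation reduces the contribution of $\eta_i$ to each close pair. A higher-order kernel then cancels the average of what remains over the random grid. Both devices have precedents. Interpolation residuals go back to Gasser et al. (1986), and their use at two scales is due to Dobriban et al. (2026). The second cancellation is related to the methods of Tong and Wang (2005) and Robins et al. (2008), and the local polynomial U-statistic to Shen et al. (2020).

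(iii) The lower bound must survive arbitrarily many replicates, which reveal the covariance matrix on the grid exactly. Wang et al. (2008) and Shen et al. (2020) hide variance in a random mean function. We make the covariance function itself random, so that on almost any grid its restriction has a smooth density in which a change of $V$ can be hidden.

Section 2 constructs the estimator, and Section 3 states the assumptions and theorems. Section 4 discusses their scope. The Appendix contains all proofs.

## 2 The Estimation Procedure

Fix an interior point $s_*$ and let $c_0$ be one third of its distance to the boundary. Let $\nu>1$ be the smoothness of $\eta_i$ and $\gamma\in(0,\infty]$ that of $V$, where $\gamma=\infty$ means that $V$ is constant. Put

$$k=\lceil\nu\rceil-1,\qquad k'=\lceil\gamma\rceil-1\quad(k'=0\text{ if }\gamma=\infty),\qquad D=\binom{k+d}{d},\qquad h=M^{-1/d}.$$

The design density is denoted by $\pi$.

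**Step 0.** Fix sets $E_2,\dots,E_D$ of positive measure in the unit ball with the following property. For $z_1=0$ and any $z_l\in E_l$, interpolation at $z_1,\dots,z_D$ by polynomials of degree at most $k$ is unique, and the Lagrange polynomials $\ell_1,\dots,\ell_D$ have uniformly bounded coefficients. Small balls around a unisolvent set have this property.

Fix also two nonzero functions supported in the unit ball: a smooth $\varphi\ge0$, and a bounded $K$ such that $\int Kq=q(0)$ for every polynomial $q$ of degree at most $3k+1+k'$. Choose bandwidths with $0<\rho\le b\le h$ and $b\le H\le c_0$.

**Step 1.** For an ordered tuple $\mathbf m=(m_0,\dots,m_D)$ of distinct indices, write

$$x_l=s_{m_l},\qquad x=x_1,\qquad u=x_0-x,\qquad z_l=(x_l-x)/b.$$

Call $\mathbf m$ *active* if $|x-s_*|\le H$, $|u|\le\rho$, and $z_l\in E_l$ for $l\ge2$. For an active tuple, define

$$\Delta_{\mathbf m}f=f(x+u)-\sum_{l=1}^D\ell_l(u/b)f(x_l)=\sum_{l=0}^Dw_lf(x_l),\qquad W_{\mathbf m}=\frac{\varphi\{(x-s_*)/H\}K(u/\rho)}{\prod_{l=0}^D\pi(x_l)}.$$

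**Step 2.** Let $P(s)$ be the vector of monomials in $(s-s_*)/H$ of degree at most $k'$, with first entry 1. Summing over active tuples, compute

$$\hat\Gamma=\sum_{\mathbf m}W_{\mathbf m}P(x)\sum_{l=0}^Dw_l^2P(x_l)^T,\qquad \hat\theta=\hat\Gamma^{-1}\sum_{\mathbf m}W_{\mathbf m}P(x)\,\frac1n\sum_{i=1}^n(\Delta_{\mathbf m}y_i)^2. \tag{2}$$

The estimator $\hat V$ is the first entry of $\hat\theta$, or zero if $\hat\Gamma$ is singular.

Every contrast annihilates constants. The single-index term in (1) therefore cancels exactly, and no estimate of $g$, $\boldsymbol\beta$ or $\boldsymbol\alpha$ is needed.

## 3 Asymptotic Properties

Fix $L\ge2$, and write $\|\cdot\|_4$ for the $L^4$ norm of a random variable. Let $\mathcal P$ be the class of models (1) satisfying the following assumptions.

1. The $s_m$ are i.i.d. with a known density $\pi$, where $1/L\le\pi\le L$. They are independent of the i.i.d. triples $(X_i,Z_i,\eta_i)$.
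2. The process $\eta_i$ has mean zero and $C^k$ paths, and $\|\partial^{\mathbf p}\eta_i(s)-\partial^{\mathbf p}\eta_i(t)\|_4\le L|s-t|^{\nu-k}$ for $|\mathbf p|=k$. Each component of $\boldsymbol\alpha$ obeys the same bound, and $\||X_i|\|_4\le L$. The link $g$ and the index $\boldsymbol\beta$ are arbitrary.
3. Given the grid and the triples, the $\varepsilon_{im}$ are independent, with mean zero, variance $V(s_m)$ and fourth moment at most $3L^2$.
4. If $\gamma<\infty$, the derivatives of $V$ of order $k'$ are Hölder continuous with exponent $\gamma-k'$ and constant $L$. If $\gamma=\infty$, $V$ is constant.

Constants may depend on $d,\nu,\gamma,L,s_*$ and the dimension of $X_i$, but never on $n$ or $M$. We call $r$ an *upper rate* if, for every $p_0>0$, there are $C$ and an estimator with

$$\sup_{\mathcal P}\Pr\{|\hat V-V(s_*)|>Cr\}\le p_0.$$

We call $r$ a *lower rate* if, for some $c>0$,

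$$\inf_{\tilde V}\sup_{\mathcal P}\Pr\{|\tilde V-V(s_*)|\ge cr\}\ge1/4.$$

Both are required for all $n\ge1$ and all $M$ beyond a threshold that does not depend on $n$. A *minimax rate* is both an upper and a lower rate.

With $1/\gamma=0$ and $r_5=0$ when $\gamma=\infty$, define

$$\begin{aligned}
r_1&=(nM)^{-1/(2+d/\gamma)}, & r_2&=(nM^2)^{-1/\{2+d/(2\nu)+d/\gamma\}},\\
r_3&=(n^{1-d/4}M^{\nu+1})^{-1/(2+d/\gamma)}, & r_4&=(M^{\nu+1})^{-1/(d/2+d/\gamma)},\\
r_5&=M^{-\gamma/d}, & r_6&=(M^{2+4(\nu-1)/d})^{-1/\{2+(d-4)/(2\nu)+d/\gamma\}}.
\end{aligned}$$

Let $r=\max(r_1,\dots,r_5)$ if $d\le4$, and $r=\max(r_1,r_2,r_5,r_6)$ if $d\ge5$.

**Theorem 1.** *Under Assumptions 1–4, the following hold.*

*(i) The rate $r$ is an upper rate, attained by (2).*

*(ii) If $d\notin\{1,4\}$, then $r$ is a lower rate. If $d\in\{1,4\}$, then $\max\{r_1,r_2,r_5,\,r(\log M)^{-2\nu}\}$ is a lower rate.*

*The lower bounds hold even when $\boldsymbol\alpha,g,\boldsymbol\beta$ are known and $\eta_i$ and $\varepsilon_{im}$ are Gaussian.*

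If $\gamma\le2\nu$, then $r=\max(r_1,r_5)$ and there is no logarithmic gap. For example, when $d=1$ and $\nu=\gamma=2$, the minimax rate is $(nM)^{-2/5}+M^{-2}$. Smoother variance functions bring in the other terms, as Table 1 shows.

**Table 1.** The rate $r$ for $\nu=2$ and a constant variance, as $n$ increases from left to right.

| $d$ | Phase 1 | Phase 2 | Phase 3 | Phase 4 |
|---|---|---|---|---|
| 1 | $(nM)^{-1/2}$, to $n=M^7$ | $(nM^2)^{-4/9}$, to $M^{44/5}$ | $n^{-3/8}M^{-3/2}$, to $M^{12}$ | $M^{-6}$ |
| 2 | $(nM)^{-1/2}$, to $n=M^3$ | $(nM^2)^{-2/5}$, to $M^{14/3}$ | $n^{-1/4}M^{-3/2}$, to $M^6$ | $M^{-3}$ |
| 3 | $(nM)^{-1/2}$, to $n=M^{5/3}$ | $(nM^2)^{-4/11}$, to $M^{68/21}$ | $n^{-1/8}M^{-3/2}$, to $M^4$ | $M^{-2}$ |

The third phase has a simple interpretation. After interpolation, a pair at distance $|u|$ retains a contribution of order $|u|^2h^{2\nu-2}$ from $\eta_i$. This contribution is the same for every subject, so only averaging over pairs can reduce it. The pair thus carries information of order $\min\{n,\,|u|^{-4}h^{4-4\nu}\}$. Integrating over $u\in\mathbb R^d$ gives $r_3$ and explains the change at $d=4$.

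The next theorem shows that a logarithmic factor is really present for twice differentiable curves, the case studied by Li, Huang and Zhu.

**Theorem 2.** *Suppose that Assumptions 1–4 hold with $d=1$, $\nu=2$ and $\gamma=\infty$. For $n\le M^{44/5}$, the minimax rate is $(nM)^{-1/2}+(nM^2)^{-4/9}$. For any fixed $\zeta>0$ and $n\ge M^{44/5+\zeta}$, it is*

$$n^{-3/8}(M^3\log M)^{-1/2}+(M^3\log M)^{-2}.$$

We finally compare two other formulations. In the first, the grid is not shared. In the second, the guarantee must hold conditionally on the realized grid. Let $\mathcal R(\mathcal S)$ be the infimum of those $t$ for which some estimator satisfies $\sup_{\mathcal P}\Pr(|\tilde V-V|>t\mid\mathcal S)\le1/8$.

**Theorem 3.** *Suppose that Assumptions 1–4 hold with $\gamma=\infty$.*

*(i) If each subject instead has an independent grid of $M$ points from $\pi$, the minimax rate is $\max(r_1,r_2)$.*

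*(ii) For the shared grid, put*

$$r^\circ=(nM)^{-1/2}+(nM^{\nu+1})^{-2/(d+4)}+M^{-2(\nu+1)/d}.$$

*For every $p_0>0$ there are $c,C>0$ such that, for all large $M$ and all $n$, we have $cr^\circ\le\mathcal R(\mathcal S)\le Cr^\circ$ with probability at least $1-p_0$. When $d=1$, the lower bound is divided by $(\log M)^{2\nu}$. The upper bound does not require knowledge of $\pi$.*

At $n=1$, the middle exponent in $r^\circ$ is that of the two-scale estimator of Dobriban et al. (2026). Theorems 1 and 3 together show that averaging over the randomness of the grid gives a polynomial gain in phases 2 and 3. For $d\le3$ the two formulations end at the same floor, up to logarithms when $d=1$. For $d\ge5$ even the floor improves, since $r_6\ll M^{-2(\nu+1)/d}$.

On a regular grid, by contrast, independent bumps of variance $cM^{-2\nu/d}$ around the sites satisfy Assumption 2 and cannot be distinguished from measurement error. No number of subjects then improves on $M^{-2\nu/d}$.

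## 4 Discussion

We have determined the best attainable accuracy for the measurement error variance in FVCSIM under a known design density, apart from the stated logarithmic gaps in dimensions one and four. The data of Li, Huang and Zhu have $n=214$ and $M=83$, which corresponds to the first phase. There the message is that no term of order $n^{-1/2}$ is necessary, and that the mean structure need not be fitted. The later phases concern designs with many replicates at relatively few sites. With several responses, the upper bounds extend to error covariances by applying (2) to sums and differences of responses.

Three questions remain. First, Theorem 1 uses the design density, and we have not determined how much regularity of an unknown density would suffice. Second, the bandwidths depend on $\nu$ and $\gamma$. Third, our lower bounds use smoothness in fourth mean, and a uniform bound on the Hölder norms of the paths would require a different construction.

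## Appendix

### A.1 The error of the estimator

Put $f_i=X_i^T\boldsymbol\alpha+\eta_i$, and define

$$\kappa=\rho b^{\nu-1},\qquad N=M(M-1)\cdots(M-D)\,H^d\rho^db^{d(D-1)}\prod_{l=2}^D|E_l|.$$

The expected number of active tuples is of order $N$. If $b=c_0h$, then $N\asymp M^2H^d\rho^d$.

By Taylor's formula and Minkowski's inequality, $f_i(y)$ differs from its Taylor polynomial of degree $k$ at $x$ by at most $C|y-x|^\nu$ in $L^4$. The contrast annihilates this polynomial, and $|\ell_l(u/b)|\le C|u|/b$ for $l\ge2$. Hence, conditionally on the grid, every active tuple satisfies

$$\|\Delta_{\mathbf m}f_i\|_4\le C(\rho^\nu+\rho b^{\nu-1})\le C\kappa. \tag{3}$$

The first lemma shows that the average of the squared contrasts is much smaller than $\kappa^2$. Write $K_\rho=\rho^{-d}K(\cdot/\rho)$.

**Lemma 1.** *Let $\psi$ be a fixed smooth function supported in the unit ball, and fix $z_l\in E_l$. Regard $\Delta f_i$ as a function of $(x,u)$. Then*

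$$E\left|\iint H^{-d}\psi\{(x-s_*)/H\}K_\rho(u)(\Delta f_i)^2\,du\,dx\right|\le C\rho^{2\nu}.$$

*Proof.* The rescaling $f_i\mapsto H^{-\nu}f_i(s_*+H\,\cdot)$ reduces the claim to $H=1$ and $s_*=0$. Subtract the Taylor polynomial of degree $k$ at 0. Then multiply by a smooth cutoff that equals one on the ball of radius 2 and vanishes outside radius 3. The resulting function $F$ has the same contrasts. Its derivatives up to order $k$ are bounded in $L^4$, and those of order $k$ are $(\nu-k)$-Hölder in $L^4$.

Write $\Delta F=F(x+u)-I(x,u)$, where $I(x,u)=\sum_l\ell_l(u/b)F(x+bz_l)$, and expand the square.

- The term $I^2$ is a polynomial in $u$ of degree at most $2k$, with value $F(x)^2$ at $u=0$. It contributes $\int\psi F^2$.
- For the term $F(x+u)^2$, move the convolution onto $\psi$. It contributes $\int\psi F^2+O(\rho^{2k+2})\int F^2$.
- The cross term contributes $-2\int\psi F^2-2\sum_l\iint G_l(x)F(x+u)\,\mu_l(du)\,dx$, where
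$$G_l=\psi\,F(\cdot+bz_l),\qquad \mu_l(du)=K_\rho(u)\ell_l(u/b)\,du-\ell_l(0)\delta_0(du).$$

The multiples of $\int\psi F^2$ cancel. The signed measure $\mu_l$ has bounded total variation, is supported in $\{|u|\le\rho\}$, and annihilates polynomials of degree at most $2k+1$. Thus $|\hat\mu_l(\omega)|\le C\min(1,|\rho\omega|^{2k+2})$. By Plancherel's theorem, the $l$th remaining integral is at most $C\{\mathcal J(G_l)+\mathcal J(F)\}$ in absolute value, where

$$\mathcal J(G)=\int|\hat G(\omega)|^2\min(1,|\rho\omega|^{2k+2})\,d\omega.$$

The average of $|e^{\mathrm i\omega\cdot v}-1|^{2k+2}$ over $|v|\le\rho$ is at least $c\min(1,|\rho\omega|^{2k+2})$. Therefore $\mathcal J(G)$ is at most a constant times the average, over such $v$, of the squared $L^2$ norm of the difference of $G$ of order $k+1$ and step $v$. For $G=F$ or $G_l$, Taylor's formula bounds the expectation of this squared norm by $C\rho^{2\nu}$. Since $2k+2\ge2\nu$, the claim follows. ∎

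**Lemma 2.** *For every $B\ge1$, with probability at least $1-C/N-1/B$,*

$$|\hat V-V(s_*)|\le CB\left\{H^\gamma+\rho^{2\nu}+(n^{-1/2}+\kappa^2)N^{-1/2}\right\}, \tag{4}$$

*where $H^\gamma$ is omitted if $\gamma=\infty$.*

*Proof.* Let $\mathcal N$ count the ordered pairs of active tuples that share an index, including equal pairs. Given one active tuple, every new point of an overlapping active tuple lies within $4b$ of it. Since $Mb^d\le1$, the expected number of such tuples is bounded. Hence $E\mathcal N\le CN$.

For a sum over tuples of a fixed function of their locations, disjoint tuples give independent summands, and all summands have the same mean. The variance is therefore at most the expected sum of products over overlapping pairs. In particular, each entry of $\hat\Gamma$ has variance at most $CN$.

The expression $\sum_lw_l^2P(x_l)$ is a polynomial in $u$ of degree at most $\max(2k,k')$, with value $2P(x)$ at $u=0$. Thus $E\hat\Gamma$ equals $2N$ times the Gram matrix of the monomials under $\varphi$, which is fixed and positive definite. Chebyshev's inequality gives $\|\hat\Gamma^{-1}\|\le C/N$ with probability at least $1-C/N$.

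Let $\theta^TP$ be the Taylor polynomial of $V$ at $s_*$. Then $\hat\theta-\theta=\hat\Gamma^{-1}(S_1+\dots+S_4)$, where $S_j=\sum_{\mathbf m}W_{\mathbf m}P(x)T_j$ and

$$\begin{aligned}
T_1&=n^{-1}\textstyle\sum_i(\Delta_{\mathbf m}f_i)^2, & T_2&=2n^{-1}\textstyle\sum_i\Delta_{\mathbf m}f_i\,\Delta_{\mathbf m}\varepsilon_i,\\
T_3&=n^{-1}\textstyle\sum_i(\Delta_{\mathbf m}\varepsilon_i)^2-\sum_lw_l^2V(x_l), & T_4&=\textstyle\sum_lw_l^2\{V(x_l)-\theta^TP(x_l)\}.
\end{aligned}$$

Assumption 4 gives $E|S_4|\le CNH^\gamma$. In $S_2$ and $S_3$, the summands are conditionally centered. They are conditionally uncorrelated unless they involve the same subject and overlapping tuples. By (3),

$$E(|S_2|^2+|S_3|^2\mid\mathcal S)\le C\mathcal N/n. \tag{5}$$

For $S_1$, treat each subject separately and condition on $f_i$. By Lemma 1, the conditional mean of $\sum_{\mathbf m}W_{\mathbf m}P(x)(\Delta_{\mathbf m}f_i)^2$ has expected norm at most $CN\rho^{2\nu}$. By (3) and the overlap bound, its expected conditional variance is at most $CN\kappa^4$. Averaging over $i$ gives $E|S_1|\le C(N\rho^{2\nu}+N^{1/2}\kappa^2)$. Markov's inequality completes the proof. ∎

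### A.2 Proof of Theorem 1(i)

Put $H_0=r^{1/\gamma}$. The inequalities $r\ge r_j$, for $j=1,\dots,6$, are respectively

$$\begin{aligned}
&\text{(R1)}\ \ nMH_0^dr^2\ge1, &&\text{(R2)}\ \ nM^2H_0^dr^{2+d/(2\nu)}\ge1,\\
&\text{(R3)}\ \ n^{1-d/4}M^{\nu+1}H_0^dr^2\ge1, &&\text{(R4)}\ \ M^{\nu+1}H_0^dr^{d/2}\ge1,\\
&\text{(R5)}\ \ MH_0^d\ge1, &&\text{(R6)}\ \ MH_0^d\{r^{1/(2\nu)}/h\}^{4\nu+d-4}\ge1.
\end{aligned}$$

We find $\rho_0\le h$ such that $N_0=M^2H_0^d\rho_0^d$ and $\kappa_0=\rho_0h^{\nu-1}$ satisfy

$$N_0\ge1,\qquad \rho_0^{2\nu}\le r,\qquad \max(n^{-1},\kappa_0^4)\le N_0r^2. \tag{6}$$

For $d\le4$, define $\rho_0$ by $N_0=\max\{1,(nr^2)^{-1}\}$. Conditions (R1) and (R5) give $\rho_0\le h$. Note that $\kappa_0^d=N_0/(M^{\nu+1}H_0^d)$. If $nr^2\ge1$, then (R4) gives $\rho_0^{2\nu}\le\kappa_0^2\le r$. If $nr^2<1$, then (R2) gives $\rho_0^{2\nu}\le r$ and (R3) gives $\kappa_0^4\le1/n$. In both cases (6) holds.

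For $d\ge5$, take $\rho_0=\min\{h,r^{1/(2\nu)}\}$. Conditions (R1) and (R2) give $nN_0r^2\ge1$. If $\rho_0=h$, then $\kappa_0^2\le r$, and $N_0\ge1$ by (R5). Otherwise (R6) gives $N_0r^2\ge\kappa_0^4\ge r^2$. Again (6) holds.

Now take $b=c_0h$, $H=c_0\min(1,BH_0)$ and $\rho=c_0\min(h,B\rho_0)$. Then $N\ge cN_0$ and $N\ge c\min(M,B^d)$. For large $B$ and $M$, the exceptional probability in Lemma 2 is below $p_0$, and (4) is at most $C_Br$. ∎

### A.3 Elementary lower bounds

Fix admissible $\boldsymbol\alpha,g,\boldsymbol\beta$ and a covariate law, and subtract the known mean. Take $\eta_i$ independent of the covariates.

Write $\mathrm{Hel}^2=\int(\sqrt p-\sqrt q)^2$. This quantity is jointly convex, is subadditive over products, and cannot increase under a Markov kernel. Suppose that two mixtures of models in $\mathcal P$ have values of $V(s_*)$ differing by $\delta$ and satisfy $\mathrm{Hel}^2\le1/4$. Then every estimator errs by at least $\delta/2$ with probability at least $1/4$ under some model (Tsybakov, 2009, Chapter 2).

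For $n$ centered Gaussian vectors with covariance matrix $\Sigma_0\succeq I$ or $\Sigma_1\succeq I$, the symmetrized Kullback–Leibler divergence gives

$$\mathrm{Hel}^2\le\tfrac n2\|\Sigma_1^{-1/2}(\Sigma_0-\Sigma_1)\Sigma_0^{-1/2}\|_F^2\le n\|\Sigma_0-\Sigma_1\|_F^2. \tag{7}$$

Let $\phi(s)=\phi_0\{(s-s_*)/H\}$, where $0\le\phi_0\le1$ is smooth, is supported in the unit ball, and has $\phi_0(0)=1$. If $\gamma=\infty$, take $\phi=1$ and $H=1$. We always compare Gaussian errors with variances

$$V_0=1+\delta\phi^2\qquad\text{and}\qquad V_1=1.$$

These are admissible for small $\delta$, provided that $\delta\le cH^\gamma$ when $\gamma<\infty$.

A centered Gaussian process satisfies Assumption 2 if, for some $w>0$ and a small $c$, its derivatives of order $j\in\{k,k+1\}$ have standard deviation at most $cw^{\nu-j}$. Indeed, the increments of its $k$th derivatives are then at most $Cc\min(w^{\nu-k},w^{\nu-k-1}|s-t|)$ in $L^4$.

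*The rates $r_1$ and $r_5$.* With $\eta_i=0$, (7) gives $\mathrm{Hel}^2\le CMH^d\min(1,n\delta^2)$. Taking $H=r_1^{1/\gamma}$ and $\delta=cr_1$ proves that $r_1$ is a lower rate. Taking $H=ch$ and $\delta=cH^\gamma$ does the same for $r_5$.

*The rate $r_2$.* We may assume that $r_2\ge\max(r_1,r_5)$. Put $H=r_2^{1/\gamma}$, $\rho=r_2^{1/(2\nu)}$ and $\delta=cr_2$, so that $\rho\le h\le H$. Let $\chi$ be a stationary Gaussian process of variance one whose correlation is a fixed smooth function of $(s-t)/\rho$, vanishing for $|s-t|>\rho$.

Use $\eta_i=0$ with $V_0$, and independent copies of $\sqrt\delta\,\phi\chi$ with $V_1$. The two covariance matrices have the same diagonal. They differ only at pairs within distance $\rho$ in the support of $\phi$. Thus $\mathrm{Hel}^2\le Cn\delta^2M^2H^d\rho^d=Cc^2$.

### A.4 A prior on covariance functions

Choose $a$ so that $\lambda=Ma^d$ equals $c_1$ if $d\ge2$, and $c_1/\log M$ if $d=1$. The small constant $c_1$ is fixed in Lemma 3.

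For $e\in\mathbb Z^d$, the cell $Q_e=a(e+[-1,1]^d)$ has local coordinate $t=s/a-e$. Take smooth functions $\psi_e(s)=\psi_0(s/a-e)$, supported in $Q_e$, with $\sum_e\psi_e^2=1$.

Let $U$ be an infinite symmetric array indexed by pairs of multi-indices. Subject to symmetry, its entries are independent, with density $\cos^2(\uppi x/2)$ on $[-1,1]$, where $\uppi=3.14\ldots$ Define

$$R_U(t,t')=\sum_{\mathbf p}4^{-|\mathbf p|}t^{\mathbf p}t'^{\mathbf p}+(3/4)^d\sum_{\mathbf p,\mathbf q}4^{-|\mathbf p|-|\mathbf q|}U_{\mathbf{pq}}\,t^{\mathbf p}t'^{\mathbf q}.$$

In the features $2^{-|\mathbf p|}t^{\mathbf p}$, this kernel has matrix equal to the identity plus a matrix of Hilbert–Schmidt norm at most one. It is therefore the covariance of a Gaussian power series. Each derivative of that series has bounded variance on $[-1,1]^d$, uniformly in $U$.

Draw an independent $U_e$ for each cell, once for all subjects and independently of the grid. Given these arrays, let the $\eta_{ie}$ be independent centered Gaussian processes with covariance $c_2^2a^{2\nu}R_{U_e}$ in local coordinates. Put $\eta_i=\sum_e\psi_e\eta_{ie}$. The cells have bounded overlap, so Assumption 2 holds for every value of the arrays if $c_2$ is small.

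Represent the error as $\varepsilon_{im}=\sum_e\psi_e(s_m)\varepsilon_{ime}$, with independent $\varepsilon_{ime}\sim N\{0,V(s_m)\}$. Reveal all the variables $\eta_{ie}(s_m)+\varepsilon_{ime}$ with $s_m\in Q_e$. They determine the data, and given the grid they are independent across cells. Hence

$$\mathrm{Hel}^2\le\sum_eE\,\mathrm{Hel}_e^2, \tag{8}$$

where $\mathrm{Hel}_e$ is the conditional distance between the two mixtures in cell $e$. When $H\ge a$, only $O\{(H/a)^d\}$ cells contribute.

To bound $\mathrm{Hel}_e$, we interpolate within the cell. Suppose that it contains $j$ grid points, with local coordinates $t_1,\dots,t_j$. For a polynomial $q=\sum c_{\mathbf p}t^{\mathbf p}$, let $\|q\|=\sum4^{|\mathbf p|}|c_{\mathbf p}|$. This norm is submultiplicative. Let $\varrho_1(m)$ be the distance from $t_m$ to its nearest neighbor in the cell.

**Lemma 3.** *There are polynomials $q_m$ with $q_m(t_l)=1(m=l)$ such that $\Lambda_m=j\|q_m\|$ has the following properties. If $j=1$, then $\Lambda_1=1$. If $c_1$ is small, then for $x,\bar\varrho>0$,*

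$$E\Big[j^2\,1(j\ge2)\sum_m1\{\Lambda_m>1/x,\ \varrho_1(m)\le\bar\varrho\}\Big]\le C\lambda^2\min(x,\bar\varrho)^d. \tag{9}$$

*When $d=1$, this is asserted for $x\ge M^{-\nu-2}$.*

*Proof.* Fix $m$, and order the other points by their distances $\varrho_1\le\dots\le\varrho_{j-1}\le2\sqrt d$ from $t_m$. The affine function

$$\frac{\langle t-t_l,\,t_m-t_l\rangle}{|t_m-t_l|^2}$$

vanishes at $t_l$, equals one at $t_m$, and has norm at most $C/|t_m-t_l|$. The product of these functions is an interpolant of norm at most $C^j/(\varrho_1\cdots\varrho_{j-1})$.

If $d\ge2$ and $j\ge3$, there is a second choice. Let $\vartheta$ be the angle at $t_m$ between its two nearest neighbors. The line through those neighbors is at distance at least $\varrho_1\sin\vartheta/2$ from $t_m$. Their two factors can thus be replaced by a single affine function of norm at most $C/(\varrho_1\sin\vartheta)$. Taking the better choice gives

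$$\Lambda_m\le\frac{C^j}{\varrho_1\Theta},\qquad \Theta=\begin{cases}\varrho_2\cdots\varrho_{j-1},&d=1,\\ \max(\varrho_2,\sin\vartheta)\,\varrho_3\cdots\varrho_{j-1},&d\ge2,\end{cases}$$

with $\Theta=1$ when $j=2$.

There are at most $M^j/j!$ choices of the indices in the cell, and $j!$ choices of $m$ and the ordering. The density of each point in local coordinates is at most $La^d$. So the left side of (9) is at most $\sum_{j\ge2}(C\lambda)^jI_j$, where $I_j$ is the volume of the ordered displacement vectors satisfying

$$\varrho_1\le\min(\bar\varrho,\,C^jx/\Theta).$$

Clearly $I_j\le C^j\bar\varrho^d$. For the bound in $x$, drop the constraint $\varrho_1\le\varrho_2$ and integrate first over $\varrho_1$, on which $\Theta$ does not depend.

For $d\ge2$, this gives $I_j\le C^jx^d\int\Theta^{-d}$. Use

$$\max(\varrho_2,\sin\vartheta)^{-d}\le\varrho_2^{-d+1/2}(\sin\vartheta)^{-1/2}.$$

The angular factor is integrable on the sphere. Radial integration over $\varrho_2\le\varrho_3$ gives $2\varrho_3^{1/2}$. Each later step has the same form, because $\int_0^y\varrho^{1/2}\varrho^{-d}\varrho^{d-1}d\varrho=2y^{1/2}$. Hence $I_j\le C^jx^d$.

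For $d=1$ and $x\ge M^{-\nu-2}$, use

$$\min(2,x/\Theta)\le2(x/\Theta)^{1-1/\log M}\le Cx\,\Theta^{-1+1/\log M}.$$

Each remaining integral contributes at most $C\log M$, so $I_j\le C^jx(\log M)^{j-2}$.

In both cases the sum over $j$ is dominated by a convergent geometric series when $c_1$ is small. ∎

The next lemma shows that the prior absorbs a change in the covariance matrix. Put

$$A=\min(1,n\delta^2),\qquad \tau=\delta^2a^{-4\nu}.$$

**Lemma 4.** *Suppose that, under hypothesis $v\in\{0,1\}$, the covariance matrix in a cell is $c_2^2a^{2\nu}\{R_U(t_m,t_l)\}_{m,l}+\Xi_v$, where $\Xi_v\succeq I$ does not depend on $U$. Suppose also that the entries of $\Xi=\Xi_0-\Xi_1$ are bounded by $\delta$ and vanish outside $\mathcal M\times\mathcal M$. Then*

$$\mathrm{Hel}_e^2\le Cj^2\sum_{m\in\mathcal M}\min(A,\tau\Lambda_m^4).$$

*Proof.* Convexity, (7) and the bound $\mathrm{Hel}_e^2\le2$ give $\mathrm{Hel}_e^2\le2j^2A$.

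The symmetric polynomial kernel $\sum_{m,l}\Xi_{ml}q_m(t)q_l(t')$ restricts to $\Xi$ on the grid. Adding it to $c_2^2a^{2\nu}R_U$ amounts to translating finitely many entries of $U$. The sum of the absolute translations is at most

$$C\delta a^{-2\nu}\Big(\sum_{m\in\mathcal M}\|q_m\|\Big)^2\le C\tau^{1/2}\max_{m\in\mathcal M}\Lambda_m^2.$$

The square root of the density of an entry of $U$ has a square-integrable derivative on $\mathbb R$. Translating that entry by $y$ therefore costs at most $Cy^2$ in squared Hellinger distance. It follows that the two laws of the random covariance matrix are within squared distance $C\tau\max_{\mathcal M}\Lambda_m^4$.

Both laws are supported on positive definite matrices. The same Markov kernel generates the $n$ observations from that matrix under both hypotheses. The second bound thus holds for $\mathrm{Hel}_e^2$, whatever the value of $n$. Taking the smaller of the two bounds proves the lemma. ∎

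### A.5 Proof of Theorem 1(ii)

By Section A.3, we may assume that $r>\max(r_1,r_2,r_5)$. Put $H=r^{1/\gamma}$, so that $H\ge h$. Take $\delta=cr$ if $d\notin\{1,4\}$, and $\delta=cr(\log M)^{-2\nu}$ otherwise. For $d\le4$ and large $M$, we have $\delta\ge M^{-2\nu-3}$. We combine (9) with the identity

$$\min(A,\tau\Lambda^4)=\int_0^A1\{\Lambda>(y/\tau)^{1/4}\}\,dy. \tag{10}$$

*Dimensions $d\le3$.* Use the prior of Section A.4 under both hypotheses. Then $\Xi=\delta\,\mathrm{diag}\{\phi(s_m)^2\}$. Apply Lemma 4 with all points in $\mathcal M$, and (9) with $\bar\varrho=2\sqrt d$. Separating the case $j=1$ gives

$$E\,\mathrm{Hel}_e^2\le C\lambda\min(A,\tau)+C\lambda^2A^{1-d/4}\tau^{d/4}. \tag{11}$$

Since $\min(A,\tau)\le A^{1-d/4}\tau^{d/4}$, inequality (8) yields

$$\mathrm{Hel}^2\le CH^dM^{\nu+1}A^{1-d/4}\delta^{d/2},$$

with an additional factor $(\log M)^\nu$ when $d=1$. If $r=r_3$, use $A\le n\delta^2$ and equality in (R3). If $r=r_4$, use $A\le1$ and equality in (R4). In either case $\mathrm{Hel}^2\le C\sqrt c$.

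*Dimension $d=4$.* The same construction gives

$$E\,\mathrm{Hel}_e^2\le C\tau+C\int_0^1\min(1,\tau/y)\,dy\le C\tau\log M.$$

Hence $\mathrm{Hel}^2\le CH^4M^{\nu+1}\delta^2\log M\le Cc^2$, because $r=r_3=r_4$.

*Dimensions $d\ge5$.* Here $r=r_6$. Put $\rho=r^{1/(2\nu)}$. Equality in (R6), together with (R5), gives $\rho\le h$.

Under hypothesis 1, add to each $\eta_{ie}$ an independent copy of the process $\sqrt\delta\,\phi\chi$ from Section A.3. All scales involved are at least a constant multiple of $\rho$, so Assumption 2 still holds for small $c$.

Now $\Xi$ has zero diagonal, and $\mathcal M$ can be taken to be the set of points with $\varrho_1(m)\le\rho/a$. Lemma 4, (9) and (10) give

$$E\,\mathrm{Hel}_e^2\le C\int_0^\infty\min\{(\tau/y)^{1/4},\,\rho/a\}^d\,dy\le C\tau(\rho/a)^{d-4}.$$

Therefore $\mathrm{Hel}^2\le Cc^2MH^d(\rho/h)^{4\nu+d-4}=Cc^2$.

Choosing $c$ small completes the proof in every dimension. ∎

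### A.6 Proof of Theorem 2

For $n\le M^{44/5}$, we have $r=\max(r_1,r_2)$, and Theorem 1 applies. Suppose that $n\ge M^{44/5+\zeta}$. Put

$$\tilde M=M^3\log M,\qquad \tilde r=\max(n^{-3/8}\tilde M^{-1/2},\,\tilde M^{-2}).$$

*Lower bound.* Take $\delta=c\tilde r$ and keep both terms in (11). Summing over cells gives

$$\mathrm{Hel}^2\le CM^9(\log M)^8\delta^2+C\tilde MA^{3/4}\delta^{1/2}.$$

The first term tends to zero because $\delta\le M^{-24/5}$. The second is at most $C\sqrt c$.

*Upper bound.* Here $D=2$, and we take $E_2=(1/2,1]$ and $H=c_0$. Set $\kappa=n^{-1/4}+B/\tilde M$, and use all the scales

$$b_v=2^{-v}c_0h\ge M^{-1-\zeta'},\qquad \rho_v=\kappa/b_v,\qquad v=0,1,\dots,$$

where $\zeta'>0$ is small. There are of order $\log M$ such scales, and their sets of active tuples are disjoint.

In both sums in (2), add the contributions of all scales. Every contrast still satisfies (3), and every active tuple has diameter at most $2h$. The proof of Lemma 2 therefore applies, with $N$ replaced by

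$$\sum_vN_v\asymp\sum_vM^3\rho_vb_v\asymp\tilde M\kappa\ge B$$

and with $\rho$ replaced by $\max_v\rho_v$.

For some $\zeta''>0$ depending on $\zeta$, we have $\kappa\le M^{-11/5-\zeta''}$ for large $M$. If $\zeta'$ is small enough, it follows that $\rho_v\le b_v$ and

$$\rho_v^4\le\kappa^4M^{4+4\zeta'}\le\kappa^{3/2}\tilde M^{-1/2}.$$

Since $n^{-1/2}\le\kappa^2$, the right side of (4) is at most $C_B\kappa^{3/2}\tilde M^{-1/2}\le C'_B\tilde r$. ∎

### A.7 Proof of Theorem 3

*(i)* The arguments for $r_1$ and $r_2$ in Section A.3 use only the expected numbers of points and close pairs per subject. They therefore apply to independent grids.

For the upper bound, form the two sums in (2) separately for each subject, with $H=c_0$ and $b=c_0h$, and add them. Given the $f_i$, the subjects are independent, so the variance bounds in Lemma 2 add. Outside an event of probability $C/(nN)+1/B$, the error is at most

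$$CB\{\rho^{2\nu}+(nN)^{-1/2}\}.$$

Take $\rho=c_0\min\{h,(nM^2)^{-1/(4\nu+d)}\}$.

*(ii), upper bound.* In (2), take $H=c_0$ and $b=c_0h$, let $K$ be the indicator of the unit ball, and omit the factors $\pi$. Choose $\rho$ so that $\kappa^2=\min(b^{2\nu},Br^\circ)$. Then

$$N\asymp M^{\nu+1}\kappa^d\ge c\min(M,B^{d/2}),\qquad (nN)^{-1/2}\le Cr^\circ.$$

Now $\hat\Gamma\ge\sum_{\mathbf m}W_{\mathbf m}$, and this sum has mean of order $N$ and variance $O(N)$. For large $B$ and $M$, the grid satisfies $\hat\Gamma\ge cN$ and $\mathcal N\le CN$ with probability at least $1-p_0/2$.

On any such grid, $S_4=0$, and (3) gives $E(|S_1|\mid\mathcal S)\le C\kappa^2N$. Together with (5), this bounds the conditional mean absolute error by $C\{\kappa^2+(nN)^{-1/2}\}\le Cr^\circ$, uniformly over $\mathcal P$. Markov's inequality gives the upper bound.

*(ii), lower bound.* The term $(nM)^{-1/2}$ follows from (7). For the other two terms, the covariance function may now depend on the grid.

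Use the cells of Section A.4, with $\eta_i=0$ under hypothesis 0. Call a cell *good* if $\sqrt\delta\max_m\Lambda_m\le c_2a^\nu$. Under hypothesis 1, put $\eta_{ie}=\sqrt\delta\sum_m\xi_{ime}q_m$ in good cells, with independent standard normal $\xi_{ime}$, and $\eta_{ie}=0$ in the others. The derivatives of $q_m$ up to order $k+1$ are bounded by $C\|q_m\|$ on the cell, so Assumption 2 holds for small $c_2$.

A good cell has exactly the same law under both hypotheses. Any other cell contributes at most $2jA$ to $\mathrm{Hel}^2$. Apply Lemma 3 with $x=\sqrt\delta/(c_2a^\nu)$, noting that a cell with one point is good unless $x>1$. The expected conditional squared distance is then at most

$$Ca^{-d}\lambda Ax^d\le CM^{\nu+1}\delta^{d/2}\min(1,n\delta^2),$$

with an additional factor $(\log M)^\nu$ when $d=1$.

Take $\delta=c\max\{(nM^{\nu+1})^{-2/(d+4)},\,M^{-2(\nu+1)/d}\}$, divided by $(\log M)^{2\nu}$ when $d=1$. The last display is then at most $C\sqrt c$. For small $c$, Markov's inequality shows that the conditional squared distance is at most $1/4$ with probability at least $1-p_0/2$. ∎
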